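\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Decentralizing Divergence Regularization:\\ A Sharp Complexity Bound for Cooperative Multi-Agent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence regularization leads a cooperative team to its optimal policy through a sequence of small steps. This guarantee concerns joint policies, however. With $n$ agents and $A$ actions each, every step ranges over $A^n$ joint actions, while independent actors are in general only known to reach equilibria. In this paper, we determine what it costs to reach the global optimum with independent actors. Let $\kappa$ bound the divergence from each exact iterate to the nearest product policy, that is, its total correlation. We give an off-policy actor-critic with product target policies that finds a near-optimal decentralized policy in any tabular cooperative Markov game, at a cost that is exponential only in $\kappa$. No decomposition of rewards, transitions or values is assumed. The cost is polynomial when $\kappa$ is bounded, and for fixed $A$ it is subexponential in $n$ when $\kappa=o(n)$. We also prove a matching lower bound for all algorithms. For $1\ll\kappa\ll n$, the worst-case complexity is $(nA/\kappa)^{(e+o(1))\kappa}$, where $e$ is Euler's number.
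\end{abstract}

\section{Introduction}

Regularized policy iteration is a standard tool of reinforcement learning (RL). A fixed entropy bonus smooths the problem but moves its optimum \citep{sac,geist}. Divergence regularization instead penalizes the distance to a target policy. If the target is reset to the latest policy after each solve, the bias vanishes as the iterations proceed \citep{neu}.

\citet{dmac} brought this iteration to cooperative multi-agent RL (MARL) with the divergence-regularized multi-agent actor-critic (DMAC). Their aim was near-optimal team performance from decentralized actors. The actors and target policies of DMAC are products over agents, but its general analysis optimizes over joint policies. The two agree when the Q-functions decompose additively. Otherwise the exact iterates correlate the agents, and computing them takes sums over $A^n$ joint actions. Some obstacle is unavoidable, since a game that rewards a single hidden joint action requires $\Omega(A^n)$ queries. This leaves a basic question: \emph{how much does it cost that the iterates are not products?}

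In this paper, we answer it in terms of the divergence that defines the method. Let $\kappa$ be the largest divergence from an exact iterate to the nearest product policy. For every $\eta\in(0,1]$, we give an actor-critic that finds an $\varepsilon$-optimal deterministic policy at cost
\[
\big(C_\eta A(1+n/k)\big)^{k}\cdot\mathrm{poly},\qquad k=\lceil(1+\eta)(e\kappa+2)\rceil
\]
(Theorem~\ref{thm:upper}). It samples only from product policies and never enumerates the joint actions. The main difficulty is that a bound on KL divergence lets a product policy miss a constant fraction of an iterate. Such losses could compound over the iterations and over the horizon. We prove that they correct themselves: a missed set cannot grow to probability $1/e$ without either being found or raising the total correlation above $\kappa$.

We then show that the exponent, including the constant $e$, cannot be improved by any algorithm (Theorem~\ref{thm:lower}). We also show that the actor update has to change. The usual per-agent update can stay suboptimal forever when $\kappa$ is arbitrarily small (Proposition~\ref{prop:didactic}).

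\section{Related Work}

\textbf{MARL.} In general cooperative games, independent and sequential policy updates have guarantees of convergence to Nash equilibria \citep{leonardos,ding,kuba}, which may be poor. Guarantees of global optimality come from structure. Value decomposition assumes that Q-functions or soft-optimal policies factorize \citep{fop}. The analyses of \citet{wangfqi} and \citet{dou} cover games whose Bellman backups remain additive, where $\kappa=0$. Policies that condition on other agents' actions can represent the joint optimum \citep{macpf}, but their exact updates range over all joint actions. \citet{gupta} separate such policies from product policies in KL divergence. \citet{li} writes many MARL updates as projections of a joint target, including marginal matching, and identifies total correlation as the loss of that projection. \citet{mcem} fit actors by the cross-entropy method. To our knowledge, no earlier work bounds the cost of global optimization by total correlation.

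\textbf{Regularization.} The exact iterates lie on the path of entropy-regularized optima \citep{neu,muller}, which we recall in Lemma~\ref{lem:path}. Fitting a model by weighted maximum likelihood along such a path is an old idea. It underlies the cross-entropy method \citep{rubinstein}, model reference adaptive search \citep{hu}, Boltzmann estimation-of-distribution algorithms \citep{muhlenbein} and MPO \citep{mpo}. Truncating importance weights is also standard \citep{ionides}, and \citet{chatterjee} relate the cost of one importance sampling step to KL divergence. Our algorithm is built from these ingredients, and the contribution is its analysis and the matching lower bound. The closest result is by \citet{awasthi}. They prove polynomial bounds for annealed model fitting in static problems, assuming that the fitted model covers its target up to the error in its training distribution and an exponentially small remainder. We derive coverage from a KL bound, allow the uncovered mass to be constant, control its effect on the Bellman equation, and find the optimal exponent.

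\section{Preliminaries}

\textbf{Cooperative Markov games.} There are $n$ agents with $A\ge2$ actions each, a finite state set $S$, a shared reward $r(s,a)\in[0,1]$ for $a\in[A]^n$, a transition function $P$, and a discount $\gamma\in[0,1)$. As in the analysis of \citet{dmac}, agents observe the state. We write $H=1/(1-\gamma)$ and $PW(s,a)=\sum_{s'}P(s'|s,a)W(s')$. A policy $\pi$ has value $V^\pi$, state transition matrix $P_\pi$ and resolvent $R_\pi=(I-\gamma P_\pi)^{-1}$. It is $\varepsilon$-optimal if $\|V^*-V^\pi\|\le\varepsilon$, where $V^*$ is the optimum over all joint policies. Norms are sup-norms and logarithms are natural. A deterministic policy is a product policy, so it can be executed without communication.

An \emph{exact query} at $(s,a)$ returns $r(s,a)$ and $P(\cdot|s,a)$. A \emph{sampled query} returns a next state and a random reward in $[0,1]$ with mean $r(s,a)$. Running time counts arithmetic operations, including $\exp$ and $\log$.

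\textbf{Divergence regularization} with target policy $\rho$ and coefficient $\omega$ maximizes $V^\pi(s)-\omega D_s(\pi\|\rho)$, where
\[
D_s(\pi\|\rho)=\E_\pi\Big[\sum_{t\ge0}\gamma^t\KL\big(\pi(\cdot|s_t)\,\|\,\rho(\cdot|s_t)\big)\,\Big|\,s_0=s\Big].
\]
This is the divergence $D_{\mathrm C}$ of \citet{dmac}, started from $s$. For positive $\rho$, the joint policy that is optimal from every state is $\pi=\rho\exp(r/\omega+\gamma PU-U)$, where $U$ is the unique solution of
\begin{equation}\label{eq:soft}
U(s)=\log\sum_a\rho(a|s)\exp\big(r(s,a)/\omega+\gamma PU(s,a)\big)
\end{equation}
\citep{geist,dmac}. Operators of this log-sum-exp form are monotone $\gamma$-contractions.

\textbf{Total correlation} \citep{watanabe} of a distribution $p$ on $[A]^n$ with marginals $p_i$ is $\TC(p)=\KL(p\,\|\prod_ip_i)$. It equals the minimum of $\KL(p\|q)$ over product distributions $q$.

\section{Method}

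In this section, we first describe the exact iterates and define $\kappa$. Then we show how product target policies can keep up with them. Finally, we derive the critic and the actors and state the guarantee. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Divergence Policy Iteration}

Fix a positive product policy $\pi^0$ and let $\ell=\max_{s,a}\log(1/\pi^0(a|s))$. For uniform $\pi^0$ we have $\ell=n\log A$. The \emph{exact iterates} of DMAC are defined by taking $\pi^{j+1}$ to be the regularized optimum over joint policies with target $\pi^j$. For $\beta\ge0$, define $W_\beta$ and $\pi_\beta$ by
\begin{equation}\label{eq:path}
W_\beta(s)=\log\sum_a\pi^0(a|s)\,e^{\beta r(s,a)+\gamma PW_\beta(s,a)},\qquad
\pi_\beta=\pi^0e^{\beta r+\gamma PW_\beta-W_\beta}.
\end{equation}

\begin{lemma}[\bf Divergence Path]\label{lem:path}
We have $\pi^j=\pi_{j/\omega}$. For all $\alpha,\beta\ge0$,
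\[
0\le W_{\beta+\alpha}-W_\beta\le\alpha H,\qquad |\log(\pi_{\beta+\alpha}/\pi_\beta)|\le\alpha H,\qquad W_\beta\ge\beta V^*-H\ell .
\]
\end{lemma}

We measure how far a policy is from being decentralized by its \emph{discounted total correlation},
\[
\TC^\gamma(\pi)=\max_s\ \min_{\rho\text{ product}}D_s(\pi\|\rho)=\|R_\pi c\|,\qquad\text{where } c(s)=\TC(\pi(\cdot|s)).
\]
Our parameter $\kappa$ is an upper bound on $\TC^\gamma(\pi^j)$ along the iteration. The whole path matters. With a single hidden rewarding action, the policies at both ends of the path are products.

If every regularized optimal Q-function along the iteration is a sum over agents, the iterates are products and $\kappa=0$. The next proposition gives a simple case beyond this one.

\begin{proposition}\label{prop:coalition}
Suppose that for each state $s$ there is a set $I_s$ of agents such that $r(s,\cdot)$ and each $P(s'|s,\cdot)$ is an arbitrary function of $(a_i)_{i\in I_s}$ plus a sum of functions of single actions. Then $\TC(\pi_\beta(\cdot|s))\le(|I_s|-1)_+\log A$ for all $\beta$.
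\end{proposition}

The sets $I_s$ need not be known, and they contribute to $\kappa$ only as often as their states are visited. Our results apply to all games, whether or not they have this form.

\subsection{Target Policy}

We cannot store $\pi^j$. Instead we keep a product target policy $\rho$, which also collects the data, and ask that it \emph{cover} $\pi^j$: the ratio $\pi^j/\rho$ should be below a threshold on most of the mass of $\pi^j$. Importance weighting then recovers the covered part, up to constant factors that come from errors in the critic. We fit the next target to the marginals of this part and add uniform exploration. The following lemma is the core of the paper.

\begin{lemma}[\bf Coverage Improvement]\label{lem:cover}
For each $\theta\in(0,1/8]$ there is a constant $C'_\theta\ge1$ with the following property. Let $k\ge1$ be an integer, $\sigma=k/(n+k)$ and $\delta_0\in(0,1]$. Let $p$ be a positive distribution on $[A]^n$ with $\TC(p)\le k$, and let $E$ be a set with $m=p(E)\le1/e$. Let $p'$ be a distribution with $p'\le e^9p$ everywhere and $p\le e^9p'$ outside $E$. If a product distribution $\rho$ satisfies $\rho_i(b)\ge(1-\sigma)p'_i(b)+\sigma/(2A)$ for all $i,b$, then
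\[
p\Big\{a:\ p(a)>\delta_0^{-1}(C'_\theta A/\sigma)^k\rho(a)\Big\}\le(1+2\theta)\,\frac{\TC(p)+2m}{k}+\delta_0 .
\]
\end{lemma}

The old uncovered mass $m$ is multiplied by about $2/k$, so errors contract. The constant $e$ has a simple origin. Suppose that the missed joint actions each use $k'$ individual actions that the covered part almost never uses. These actions occur together or not at all, which costs about $k'm\log(1/m)$ in total correlation. The function $m\log(1/m)$ has maximum $1/e$. Hence the missed set can grow to dominate only if $k'$ is at most about $e\kappa$, and then exploration finds it.

\subsection{Divergence-Regularized Critic}

The critic sees only part of the joint action space at each state. The next lemma shows that the resulting error has no further factor of $H$.

\begin{lemma}[\bf Partial Policy Evaluation]\label{lem:critic}
Let $G_s\subseteq[A]^n$ and $m(s)=1-\pi_\beta(G_s|s)$, and suppose $\|R_{\pi_\beta}m\|\le1/e$. Let $W^G$ solve the first equation of \eqref{eq:path} with the sum restricted to $a\in G_s$. Then $0\le W_\beta-W^G\le1/(e-2)<1.4$.
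\end{lemma}

In iteration $j$ we set $\beta=j/\omega$. Given the current critic $W$, we draw $a^1,\dots,a^N$ from $\rho(\cdot|s)$ at every state $s$ and compute the weights
\begin{equation}\label{eq:weight}
w(s,a)=\frac{\pi^0(a|s)}{\rho(a|s)}\exp\big(\beta r(s,a)+\gamma PW(s,a)-W(s)\big).
\end{equation}
Let $L_s=\{l:w(s,a^l)\le e^4\Theta\}$ index the samples that are kept, for a threshold $\Theta$ given below. The new critic is $W^+=\widehat T^{\lceil4H\rceil}W$, where
\begin{equation}\label{eq:critic}
\widehat TU(s)=\log\frac1N\sum_{l\in L_s}\frac{\pi^0(a^l|s)}{\rho(a^l|s)}\exp\big(\beta r(s,a^l)+\gamma PU(s,a^l)\big).
\end{equation}

\subsection{Divergence-Regularized Actors}

All agents update simultaneously. Each needs only its own sampled actions and the shared weights:
\begin{equation}\label{eq:actor}
\rho_i^+(b|s)=(1-\sigma)\,\frac{\sum_{l\in L_s}w(s,a^l)\,\one\{a^l_i=b\}}{\sum_{l\in L_s}w(s,a^l)}+\frac{\sigma}{A}.
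\end{equation}
The fraction minimizes the KL divergence \emph{from} the weighted sample \emph{to} the actor. The actors of DMAC minimize it in the opposite direction.

\subsection{Algorithm}

Given $\kappa\ge0$, $\eta\in(0,1]$, a failure probability $\delta$ and a last iteration $J\ge1$, set
\begin{equation}\label{eq:params}
\begin{gathered}
\theta=\frac\eta8,\qquad k=\lceil(1+\eta)(e\kappa+2)\rceil,\qquad \sigma=\frac{k}{n+k},\qquad \Theta=\frac{e^2H}{\theta}\Big(\frac{C'_\theta A}{\sigma}\Big)^{k},\\
u=\min\Big\{\frac1{20H},\frac{\sigma}{4A}\Big\},\qquad N=\Big\lceil\frac{3e^{10}\Theta}{u^2}\log\frac{2(nA+3)|S|(J+1)}{\delta}\Big\rceil .
\end{gathered}
\end{equation}
We repeat the updates above and finally plan over the joint actions that were queried. Appendix~\ref{app:algo} lists the procedure.

\begin{theorem}\label{thm:upper}
Let $\omega\ge48H^2/\eta$. In every game, with probability at least $1-\delta$, Algorithm~\ref{alg} returns a deterministic policy $\hat\pi$ such that
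\begin{equation}\label{eq:main}
\|V^*-V^{\hat\pi}\|\le\frac{\omega}{j}\cdot\frac{\ell+3}{1-\gamma}
\end{equation}
for every $j\in\{1,\dots,J\}$ for which $\TC^\gamma(\pi^0),\dots,\TC^\gamma(\pi^{j-1})$ are at most $\kappa$. The number of exact queries and the running time are at most
\[
\big(C_\eta A(1+n/k)\big)^{k}\cdot\mathrm{poly}\big(|S|,n,A,H,J,\log(1/\delta)\big),
\]
where $C_\eta$ depends only on $\eta$ and the polynomial is absolute. The same guarantee and cost can be achieved with sampled queries.
\end{theorem}

If the bound $\kappa$ holds up to $J=\lceil\omega H(\ell+3)/\varepsilon\rceil$, then $\hat\pi$ is $\varepsilon$-optimal. Otherwise, \eqref{eq:main} still holds up to the first iterate that violates it, so $\kappa$ can be treated as a budget. For comparison, Theorem~1 of \citet{dmac} states the bound $\omega\ell/(1-\gamma)$ for the limit of the exact iteration from uniform $\pi^0$. The bound \eqref{eq:main} tends to zero at fixed $\omega$, and it is attained by a decentralized policy from finitely many samples.

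\section{Lower Bounds}

In this section, we first show that the usual actor update is not controlled by $\kappa$. Then we show that no algorithm has a better exponent. The games have one decision state, followed by an absorbing state with zero reward, and $\pi^0$ is uniform. Thus $\pi_\beta\propto e^{\beta r}$ at the decision state, and $\TC^\gamma(\pi_\beta)$ is the total correlation of this distribution.

\subsection{A Didactic Example}

Suppose each agent maximizes the actor objective of DMAC with its teammates fixed and its previous policy as the target. This gives the independent natural policy gradient update
\begin{equation}\label{eq:npg}
\tilde\pi_i^{t+1}(b)\propto\tilde\pi_i^t(b)\exp\big(\E_{a_{-i}\sim\tilde\pi^t_{-i}}[r(b,a_{-i})]/\omega_t\big).
\end{equation}
The following game is an instance of relative overgeneralization \citep{wei} with almost no correlation.

\begin{proposition}\label{prop:didactic}
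For every $A\ge40$ there is a two-agent game with $\TC^\gamma(\pi_\beta)\le6/\sqrt{A-4}$ for all $\beta$, in which every iterate of \eqref{eq:npg} from the uniform policy is at least $1/(2A)$ below the optimum, for all choices of $\omega_t>0$.
\end{proposition}

\subsection{Comparison with Arbitrary Algorithms}

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1)$ there is $C_\eta$ such that the following holds whenever $C_\eta\le\kappa\le n/C_\eta$, $A\ge2$ and $\gamma\in[0,1)$. There is a family of two-state games with $\TC^\gamma(\pi_\beta)\le\kappa$ for all $\beta\ge0$, on which every randomized algorithm that finds a $1/(4n\log(nA))$-optimal policy with probability at least $2/3$ needs at least
\[
\Big(\frac{nA}{C_\eta\kappa}\Big)^{(1-\eta)e\kappa}
\]
exact queries in the worst case.
\end{theorem}

The proof hides a set of good joint actions, as in the usual needle argument. The work is to shape this set so that it takes over the path at the least possible cost in total correlation. The two theorems together determine the complexity.

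\begin{corollary}\label{cor:sharp}
Consider all games with uniform $\pi^0$, with $|S|,H\le nA$, and with $\TC^\gamma(\pi_\beta)\le\kappa$ for all $\beta$. As $\kappa\to\infty$ and $n/\kappa\to\infty$, the worst-case query complexity and the worst-case running time of finding a $1/(4n\log(nA))$-optimal policy with probability $2/3$ are both
\[
(nA/\kappa)^{(e+o(1))\kappa},
\]
with either kind of query.
\end{corollary}

\section{Conclusion}

We determine the worst-case cost of finding the optimal team policy in terms of the total correlation of the divergence-regularized iterates. Product actors attain the optimal exponent when they match marginals and explore at the right rate. Exact value decomposition is the case $\kappa=0$ of this result.

The analysis is tabular and assumes a simulator, and its constants are large and not optimized. The parameter $\kappa$ is sharp in the worst case, but it does not describe every instance. For example, a tie between two conventions on which all agents differ makes $\kappa$ linear in $n$, although such a game may be easy. Whether mixtures of product targets can handle these games is left open.

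\appendix

\section{Proofs}\label{app:proofs}

We write $h(x)=-x\log x-(1-x)\log(1-x)$ and use three elementary facts. First, $x\log(1/x)\le1/e$ bounds the negative part of $\log(p/q)$, so
\begin{equation}\label{eq:abs}
\E_p|\log(p/q)|\le\KL(p\|q)+1 .
\end{equation}
Second, $\KL(p\|q)=\E_q[\varphi(p/q)]$ with $\varphi(x)=x\log x-x+1\ge0$. Since $\varphi(x)\ge(L-1)x$ for $x\ge e^L$,
\begin{equation}\label{eq:tail}
p\{p>e^Lq\}\le\KL(p\|q)/(L-1)\qquad(L>1).
\end{equation}
Third, let $P_1,P_2$ be stochastic matrices whose rows differ by at most $z$ in $\ell_1$, with resolvents $R_1,R_2$. The identity $R_2=R_1+\gamma R_2(P_2-P_1)R_1$ gives
\begin{equation}\label{eq:resolvent}
\|R_2f\|\le(1+Hz)\|R_1f\|\qquad\text{for all }f.
\end{equation}

\subsection{Lemma \ref{lem:path}}

\begin{proof}
Let $U=W_{\beta+\alpha}-W_\beta$. From \eqref{eq:path},
\[
U(s)=\log\sum_a\pi_\beta(a|s)e^{\alpha r(s,a)+\gamma PU(s,a)},\qquad\pi_{\beta+\alpha}=\pi_\beta\,e^{\alpha r+\gamma PU-U}.
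\]
For $\alpha=1/\omega$ this is \eqref{eq:soft} with target $\pi_\beta$. As $W_0=0$ and $\pi_0=\pi^0$, induction gives $\pi^j=\pi_{j/\omega}$. Since $1+\gamma H=H$, the operator defining $U$ maps $[0,\alpha H]^S$ into itself. Hence $0\le U\le\alpha H$ and $|\alpha r+\gamma PU-U|\le\alpha H$. Finally, keeping only an optimal action $a^*$ in the sum in \eqref{eq:path} gives $W_\beta(s)\ge-\ell+\beta r(s,a^*)+\gamma PW_\beta(s,a^*)$. Iterating this inequality gives $W_\beta\ge\beta V^*-H\ell$.
\end{proof}

\subsection{Proposition \ref{prop:coalition}}

\begin{proof}
The function $\beta r(s,\cdot)+\gamma PW_\beta(s,\cdot)$ has the same form as $r(s,\cdot)$. So under $\pi_\beta(\cdot|s)$, the agents outside $I_s$ are independent of each other and of $I_s$. The total correlation is then the sum of the marginal entropies in $I_s$ minus their joint entropy. The joint entropy is at least any one marginal entropy, and each of the others is at most $\log A$.
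\end{proof}

\subsection{Lemma \ref{lem:cover}}

\begin{proof}
Write $q=\prod_ip_i$, $c=\KL(p\|q)\le k$ and $\Gamma=e^9$. Fix $\xi\in(0,1/2)$ with $1-\xi-h(\xi)\ge1/(1+\theta)$, and let $\Lambda=\Gamma/\xi$. Define
\[
B_i=\{b:p_i(b)>\Lambda p'_i(b)\},\qquad\nu(a)=|\{i:a_i\in B_i\}|.
\]
Thus $\nu$ counts the agents whose actions are underrepresented in $p'$. Since $p$ and $q$ have the same marginals, $\lambda:=\E_p\nu=\E_q\nu$.

\emph{Step 1: $\lambda\le(1+\theta)(c+2m)$.} We have
\begin{equation}\label{eq:outside}
\E_p[\nu\one_{E^c}]\le\Gamma\,\E_{p'}\nu=\Gamma\sum_ip'_i(B_i)\le\xi\lambda .
\end{equation}
If $m=0$, this forces $\lambda=0$, so assume $m>0$. Under $q$, the count $\nu$ is a sum of independent Bernoulli variables. For any distribution $\tilde p$ and real $z$, the Donsker--Varadhan inequality therefore gives
\[
\KL(\tilde p\|q)\ge z\,\E_{\tilde p}\nu-\log\E_qe^{z\nu}\ge z\,\E_{\tilde p}\nu-\lambda(e^z-1).
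\]
Apply this to $p(\cdot|E)$ with $z_1=\log\frac{1-\xi}{m}$, and to $p(\cdot|E^c)$ with $z_2=\log\frac{\xi}{1-m}\le z_1$. Because $me^{z_1}+(1-m)e^{z_2}=1$, the last terms cancel in the weighted sum. Using \eqref{eq:outside},
\begin{align*}
c+h(m)&=m\KL(p(\cdot|E)\|q)+(1-m)\KL(p(\cdot|E^c)\|q)\\
&\ge z_1\E_p[\nu\one_E]+z_2\E_p[\nu\one_{E^c}]\\
&\ge\lambda\big((1-\xi)z_1+\xi z_2\big)\ \ge\ \lambda\big((1-\xi)\log(1/m)-h(\xi)\big).
\end{align*}
Since $\log(1/m)\ge1$, the right side is at least $\lambda\log(1/m)/(1+\theta)$, and the left side is at most $(c+2m)\log(1/m)$. This proves the claim.

\emph{Step 2: the remaining actions.} Let $Y(a)=\prod_{i:a_i\notin B_i}p_i(a_i)/p'_i(a_i)$. We show that $\E_qY\le e^{12\Lambda\Gamma k}$. By $p'\le\Gamma p$ and \eqref{eq:abs},
\[
\sum_i\KL(p'_i\|p_i)=\KL(p'\|q)-\TC(p')\le\log\Gamma+\Gamma\,\E_p|\log(p/q)|\le3\Gamma k .
\]
By independence, $\E_qY$ is the product over $i$ of
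\[
p_i(B_i)+\sum_{b\notin B_i}\frac{p_i(b)^2}{p'_i(b)}=1+p'_i(B_i)-p_i(B_i)+\sum_{b\notin B_i}\frac{(p_i(b)-p'_i(b))^2}{p'_i(b)} .
\]
Here $p'_i(B_i)\le p_i(B_i)$. For $b\notin B_i$ we have $(\sqrt{p_i(b)}+\sqrt{p'_i(b)})^2\le4\Lambda p'_i(b)$. So the last sum is at most $4\Lambda\sum_b(\sqrt{p_i(b)}-\sqrt{p'_i(b)})^2\le4\Lambda\KL(p'_i\|p_i)$. Multiplying over $i$ proves the claim.

\emph{Step 3: coverage.} Let $L=1+k/\theta$. Call $a$ good if
\[
\nu(a)\le k,\qquad p(a)\le e^Lq(a),\qquad Y(a)\le e^L\,\E_qY/\delta_0 .
\]
The first condition fails with $p$-probability at most $\lambda/k$. By \eqref{eq:tail}, the second fails with $p$-probability at most $\theta c/k$. The third fails with $q$-probability at most $\delta_0e^{-L}$, so it fails while the second holds with $p$-probability at most $\delta_0$. By Step 1, the total is at most $(1+2\theta)(c+2m)/k+\delta_0$.

For good $a$, use $\rho_i(a_i)\ge\sigma/(2A)$ when $a_i\in B_i$, and $\rho_i(a_i)\ge(1-\sigma)p'_i(a_i)$ otherwise. Since $(1-\sigma)^{-n}=(1+k/n)^n\le e^k$,
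\[
\frac{p(a)}{\rho(a)}\le e^L\Big(\frac{2A}{\sigma}\Big)^ke^k\,Y(a)\le\frac1{\delta_0}\Big(\frac{2A}{\sigma}\Big)^ke^{2L+k+12\Lambda\Gamma k}.
\]
The lemma follows with $C'_\theta=2\exp(3+2/\theta+12\Lambda\Gamma)$.
\end{proof}

\subsection{Lemma \ref{lem:critic}}

\begin{proof}
Let $D=W_\beta-W^G$. Restricting the sum decreases a monotone contraction, so $D\ge0$. The two fixed point equations give
\[
e^{-D(s)}=\sum_{a\in G_s}\pi_\beta(a|s)\,e^{-\gamma PD(s,a)} .
\]
Apply Jensen's inequality to $\pi_\beta(\cdot|s)$ conditioned on $G_s$. Since $D\ge0$,
\[
D(s)\le\log\frac1{1-m(s)}+\frac{\gamma P_{\pi_\beta}D(s)}{1-m(s)}\le\gamma P_{\pi_\beta}D(s)+\frac{m(s)}{1-m(s)}\,(1+\|D\|).
\]
We have $m(s)\le\|R_{\pi_\beta}m\|\le1/e$. Applying the nonnegative matrix $R_{\pi_\beta}$ thus gives $\|D\|\le(1+\|D\|)/(e-1)$, that is, $\|D\|\le1/(e-2)$.
\end{proof}

\subsection{Theorem \ref{thm:upper}}\label{app:upper}

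\begin{proof}[Proof for exact queries]
At the start of iteration $j$, define
\[
E_s=\{a:\pi^j(a|s)>\Theta\rho(a|s)\},\qquad m_j(s)=\pi^j(E_s|s).
\]
We show by induction that, as long as the earlier iterates have $\TC^\gamma\le\kappa$,
\begin{equation}\label{eq:invariant}
\|W-W_{j/\omega}\|\le2\qquad\text{and}\qquad\|R_{\pi^j}m_j\|\le1/e .
\end{equation}
This holds for $j=0$, where $W=W_0$ and $\rho=\pi^0$. Assume it for $j$, condition on the past, and write $\beta=j/\omega$ and $p=\pi^j(\cdot|s)$.

By \eqref{eq:weight}, $e^{-4}p/\rho\le w\le e^4p/\rho$. Hence the set $G_s=\{a:w(s,a)\le e^4\Theta\}$ of actions that would be kept contains $E_s^c$, and $p/\rho\le e^8\Theta$ on $G_s$. We use the following form of Bernstein's inequality. If $N$ i.i.d.\ variables lie in $[0,e^{10}\Theta\mu]$ and have mean at most $\mu$, their average is within $u\mu$ of its mean, except with probability
\begin{equation}\label{eq:bernstein}
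2\exp\Big(-\frac{Nu^2}{3e^{10}\Theta}\Big)\le\frac{\delta}{(nA+3)|S|(J+1)} .
\end{equation}
We will exclude $nA+3$ events of at most this probability per state and iteration, so the total failure probability is at most $\delta$.

\emph{Critic.} Lemma~\ref{lem:critic} gives $0\le W_\beta-W^G\le1.4$. The quantity $\exp(\widehat TW^G(s)-W^G(s))$ is the average over the sample of
\[
\one_{G_s}(a)\,\frac{\pi^0(a|s)}{\rho(a|s)}\,e^{\beta r(s,a)+\gamma PW^G(s,a)-W^G(s)} .
\]
This variable has mean $1$ and is at most $e^{9.4}\Theta$. By \eqref{eq:bernstein}, every $L_s$ is nonempty and $\|\widehat TW^G-W^G\|\le2u\le1/(10H)$. So the fixed point of $\widehat T$ is within $0.1$ of $W^G$ and within $3.5$ of $W$. Since $3.5\,\gamma^{\lceil4H\rceil}\le3.5e^{-4}<0.1$, we obtain $\|W^+-W_\beta\|\le1.6$. By Lemma~\ref{lem:path}, advancing $\beta$ adds at most $H/\omega\le1/48$. This gives the first part of \eqref{eq:invariant} for $j+1$.

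\emph{Actors.} Let $\mu=\sum_{a\in G_s}\rho(a|s)w(s,a)$. Since $p(G_s)\ge1-1/e$, we have $\mu\in[e^{-5},e^4]$. The distribution $p'=\rho w\one_{G_s}/\mu$ therefore satisfies $p'\le e^9p$ everywhere and $p\le e^9p'$ outside $E_s$. Divided by $N$, the numerator and denominator in \eqref{eq:actor} are averages of variables in $[0,e^4\Theta]$, with means $\mu p'_i(b)$ and $\mu$. By \eqref{eq:bernstein}, their ratio is at least $p'_i(b)-2u$. Hence $\rho_i^+(b|s)\ge(1-\sigma)p'_i(b)+\sigma/(2A)$.

Now suppose $\TC^\gamma(\pi^j)\le\kappa$, and write $c(s)=\TC(p)\le\kappa\le k$. Let $m^+(s)=p\{p>(\Theta/e)\rho^+(\cdot|s)\}$. Lemma~\ref{lem:cover} with $\delta_0=\theta/(eH)$ gives
\[
m^+(s)\le(1+2\theta)\frac{c(s)+2m_j(s)}{k}+\frac{\theta}{eH}.
\]
Apply $R_{\pi^j}$ and use $k\ge(1+8\theta)\,e\,(\kappa+2/e)$:
\[
\|R_{\pi^j}m^+\|\le(1+2\theta)\frac{\kappa+2/e}{k}+\frac\theta e\le\frac1e\Big(\frac{1+2\theta}{1+8\theta}+\theta\Big)\le\frac{1-\theta}{e}.
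\]
Let $z=H/\omega\le\theta/(6H)$. By Lemma~\ref{lem:path}, $|\log(\pi^{j+1}/\pi^j)|\le z$. Thus $m_{j+1}\le e^zm^+$, and the rows of $P_{\pi^{j+1}}$ and $P_{\pi^j}$ differ by at most $2z$ in $\ell_1$. By \eqref{eq:resolvent},
\[
\|R_{\pi^{j+1}}m_{j+1}\|\le e^z(1+2Hz)\frac{1-\theta}{e}\le e^{\theta/2}\,\frac{1-\theta}{e}\le\frac1e .
\]
This completes the induction.

\emph{Output.} Suppose \eqref{eq:invariant} holds for some $j\ge1$. The set $\{a:p(a)<\pi^0(a|s)/4\}$ has $p$-mass at most $1/4$. So the actions outside $E_s$ with $p(a)\ge\pi^0(a|s)/4$ have $p$-mass at least $1-1/e-1/4>1/3$, and $\rho$-mass at least $1/(3\Theta)$. One of them, say $a_s$, is sampled except with probability $e^{-N/(3\Theta)}$, which is smaller than \eqref{eq:bernstein}. By \eqref{eq:path},
\[
\beta r(s,a_s)+\gamma PW_\beta(s,a_s)\ge W_\beta(s)-\log4 .
\]
The policy $s\mapsto a_s$ therefore has value at least $(W_\beta-H\log4)/\beta$, and it uses only queried actions. By Lemma~\ref{lem:path} and $\beta\le J$,
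\begin{equation}\label{eq:slack}
V^{\hat\pi}\ge V^*-\frac{H(\ell+\log4)}{\beta}-\frac1J\ge V^*-\frac{H(\ell+2.4)}{\beta}.
\end{equation}

\emph{Cost.} The algorithm makes $(J+1)|S|N$ queries, and $A/\sigma=A(1+n/k)$. The updates take polynomial time per query. So does the final step, which uses $O(H\log(2HJ))$ sweeps of value iteration.
\end{proof}

\begin{proof}[Proof for sampled queries]
Let $\zeta=1/(18JH^3(\kappa+1))$. The first time a pair $(s,a)$ is needed, estimate its reward and transition vector by averaging sampled queries, and store the result. We may regard all $|S|A^n$ estimates as drawn in advance, so that they define a game $\check M$. By Hoeffding's inequality and a union bound, $O(|S|^2\zeta^{-2}\log(2|S|A^n/\delta))$ samples per pair ensure that $|\check r-r|\le\zeta$ and $\|\check P-P\|_1\le\zeta$ at all pairs, with probability $1-\delta/2$. Run the exact algorithm on $\check M$ with parameters $\kappa+1$ and $\delta/2$.

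For $\beta\le J$ we have $\|W_\beta\|\le\beta H$. So the operators in \eqref{eq:path} for the two games differ by at most $\beta H\zeta$ at $W_\beta$. Hence $\|\check W_\beta-W_\beta\|\le\beta H^2\zeta$ and $|\log(\check\pi_\beta/\pi_\beta)|\le z:=3JH^2\zeta<1$.

Suppose $\TC^\gamma(\pi_\beta)\le\kappa$. At a given state, let $p$ and $\check p$ be the two policies and $q=\prod_ip_i$. By \eqref{eq:abs},
\[
\TC(\check p)\le\KL(\check p\|q)\le z+\TC(p)+2z\,\E_p|\log(p/q)|\le\TC(p)+3z(\kappa+1).
\]
The rows of the two state transition matrices differ by at most $2z+\zeta\le3z$. By \eqref{eq:resolvent}, the discounted total correlation of $\check\pi_\beta$ in $\check M$ is at most $\kappa+6Hz(\kappa+1)=\kappa+1$. So \eqref{eq:slack} holds in $\check M$.

The value of every policy differs by at most $H^2\zeta$ between the two games, and $2H^2\zeta\le1/(9J)$. This gives \eqref{eq:main}. Replacing $\kappa$ by $\kappa+1$ increases $k$ by at most $6$, which changes only the polynomial and $C_\eta$. Powers of $\kappa+1\le k$ are absorbed in $C_\eta^k$.
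\end{proof}

\subsection{Proposition \ref{prop:didactic}}

\begin{proof}
Let $\Delta=1/(2A)$. Set $v(1)=2\Delta$, $v(2)=v(3)=v(4)=\Delta$, and $v=0$ otherwise. Let $F$ be the set of joint actions in which one agent plays $1$ and the other plays $2$, $3$ or $4$. Define
\[
r(a)=\tfrac12+v(a_1)+v(a_2)-\tfrac12\one_F(a).
\]
The optimum is $\frac12+4\Delta$.

Let $q$ be the product distribution with $q_i\propto e^{\beta v}$, and write $z=e^{\beta\Delta}$. Then $q(F)\le6z/(z^2+A-4)\le3/\sqrt{A-4}\le1/2$. Since $\pi_\beta\le q/(1-q(F))$, its total correlation is at most $-\log(1-q(F))\le6/\sqrt{A-4}$.

Under \eqref{eq:npg}, both agents have the same policy. Let $x$ be the probability of action $1$, and $y$ that of each of $2,3,4$. Up to a common constant, the expected reward is $2\Delta-3y/2$ for action $1$, is $\Delta-x/2$ for actions $2,3,4$, and is $0$ for the others. If $x\le1/A\le y$, the first number is negative and the second is nonnegative. Then action $1$ is worst and actions $2,3,4$ are best, so $x$ does not increase and $y$ does not decrease. Thus $x\le1/A$ at all times, and the value is at most $\frac12+2\Delta(1+x)\le\frac12+3\Delta$.
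\end{proof}

\subsection{Theorem \ref{thm:lower}}

\begin{proof}
Choose an integer $K\ge3$ with $1/(1+10e/K)\ge1-\eta/2$. In this proof, set
\[
k=\Big\lfloor\frac{\kappa}{1/e+10/K}\Big\rfloor,\qquad M=Kk,\qquad g=\lceil k/K\rceil,\qquad\Delta=\frac{1}{2n\log(nA)} .
\]
If $C_\eta$ is large enough, then
\begin{equation}\label{eq:large}
(1-\eta)e\kappa\le k\le e\kappa,\qquad k\ge K,\qquad\log(M+1)\le k/K,\qquad n/k\ge(e^2K)^{2K}.
\end{equation}
In particular $g\le2k/K<k$ and $M\le n/2$.

\emph{The games.} Label the actions $0,\dots,A-1$, and let $d(a)$ be the number of nonzero actions in $a$. Choose a set $I$ of $M$ agents and a nonzero action $b_i$ for each $i\in I$. Let $X$ be the set of joint actions in which exactly $k$ agents of $I$ play their $b_i$ and all other agents play $0$. Define
\[
r(a)=\frac12+\Delta\quad(a\in X),\qquad r(a)=\frac12-\frac{(d(a)-g)_+}{2n}\quad(a\notin X).
\]

\emph{Queries.} Choose $I$ and the $b_i$ uniformly at random. Each fixed joint action lies in $X$ with probability at most $\chi=(M/(n(A-1)))^k$. Fix the random seed of an algorithm that makes at most $Q$ queries, and run it on the game with $X$ empty. Its run on the true game is identical unless one of these queries lies in $X$, which has probability at most $Q\chi$. A $\Delta/2$-optimal policy must put mass at least $1/2$ on $X$. By Markov's inequality, the output for empty $X$ does so with probability at most $2\chi$. Hence $(Q+2)\chi\ge2/3$. Since $1/\chi\ge(nA/(2eK\kappa))^k$, the stated bound follows when $C_\eta\ge8eK$.

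It remains to show that $p=\pi_\beta$ has $\TC(p)\le\kappa$ for every $\beta\ge0$.

\emph{A mixture.} Let $x=e^{-\beta/(2n)}$, $f(a)=x^{(d(a)-g)_+}$, $F=\sum_af(a)$ and $p_0=f/F$. Then $p\propto f+(e^{\beta\Delta}-x^{k-g})\one_X$. Writing $p_X$ for the uniform distribution on $X$,
\[
p=(1-y)p_0+y\,p_X,\qquad0\le y\le e^{\beta\Delta}|X|/F .
\]
By \eqref{eq:large} and $|X|=\binom Mk\le(eK)^k$,
\begin{equation}\label{eq:F}
F\ge\binom ng\ge(n/k)^{k/K}\ge(e|X|)^2 .
\end{equation}

\emph{The component $p_0$.} Let $x_0=g/((A-1)(n-g))\in[1/(nA),1]$ and $\bar x=\max\{x,x_0\}$. Let $q=\bar x^{\,d}/Z$ be the product distribution with $Z=(1+(A-1)\bar x)^n$. We have $f\le\bar x^{\,d-g}=\bar x^{-g}Zq$ everywhere. Equality holds on $\{d=g\}$, and also on $\{d\ge g\}$ when $\bar x=x$.

If $\bar x=x_0$, then $d$ is binomial with mean $g$ under $q$, and $q\{d=g\}\ge(1-g/n)^{n-g}\ge e^{-g}$. If $\bar x>x_0$, then $q\{d\ge g\}\ge e^{-g}$ by stochastic monotonicity. In both cases $F\ge e^{-g}\bar x^{-g}Z$, and therefore
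\[
p_0\le e^gq,\qquad Z\le e^gF .
\]
We also have $y\log Z\le2g$. If $x\le x_0$, then $\log Z=n\log\frac n{n-g}\le2g$. If $x>x_0$, then $\beta\Delta\le1$, and \eqref{eq:F} gives
\[
y\log Z\le g+e|X|\frac{\log F}{F}\le g+\frac{e|X|}{\sqrt F}\le2g .
\]

\emph{The mixture.} If $y=0$, then $\TC(p)\le g\le\kappa$. Otherwise let $v=y/K$. Define a product distribution $\rho$ by $\rho_i=q_i$ for $i\notin I$ and $\rho_i=(1-v)q_i+v\one_{\{b_i\}}$ for $i\in I$. Then $\rho\ge(1-v)^Mq$ everywhere, and $\rho\ge v^k(1-v)^M/Z$ on $X$. By convexity of KL divergence,
\begin{align*}
\TC(p)\le\KL(p\|\rho)&\le(1-y)\KL(p_0\|\rho)+y\KL(p_X\|\rho)\\
&\le g+y\log Z+M\log\frac1{1-v}+y\Big(k\log\frac Ky-\log|X|\Big).
\end{align*}
Here $M\log\frac1{1-v}\le\frac{yk}{1-v}\le yk(1+2/K)$. The standard entropy bound for binomial coefficients gives
\[
\log|X|\ge Mh(1/K)-\log(M+1)\ge k\log K+k(1-1/K)-\log(M+1).
\]
Substituting these bounds and using $y\log(1/y)\le1/e$ and \eqref{eq:large},
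\[
\TC(p)\le k\,y\log\frac1y+3g+\frac{3k}{K}+\log(M+1)\le k\Big(\frac1e+\frac{10}K\Big)\le\kappa .\qedhere
\]
\end{proof}

\subsection{Corollary \ref{cor:sharp}}

\begin{proof}
Fix $\eta$. In the stated limit, both $\kappa$ and $\log(nA)=\log\kappa+\log(nA/\kappa)$ are $o(\kappa\log(nA/\kappa))$. Apply Theorem~\ref{thm:upper} with $\omega=48H^2/\eta$ and $J=\lceil\omega H(\ell+3)/\varepsilon\rceil$, where $\varepsilon=1/(4n\log(nA))$. The logarithm of its cost is at most $(1+\eta+o(1))\,e\kappa\log(nA/\kappa)$. Theorem~\ref{thm:lower} gives the lower bound $(1-\eta-o(1))\,e\kappa\log(nA/\kappa)$. It also applies to sampled queries, because the queries in its games can be simulated by exact ones. Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Algorithm}\label{app:algo}

Algorithm~\ref{alg} states the procedure for exact queries. With sampled queries, it is run on the estimated game described in Appendix~\ref{app:upper}.

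\begin{algorithm}[h]
\caption{Divergence-regularized actor-critic with marginal matching}\label{alg}
\begin{algorithmic}[1]
\STATE Set the parameters by \eqref{eq:params}, and initialize $\rho=\pi^0$ and $W=0$
\FOR{$j=0$ to $J$}
\STATE Set $\beta=j/\omega$
\STATE For each state $s$, draw $N$ joint actions independently from $\rho(\cdot|s)$ and query them
\STATE Compute the weights \eqref{eq:weight} and the sets $L_s$; if some $L_s$ is empty, leave the loop
\STATE Update the critic: $W^+=\widehat T^{\lceil4H\rceil}W$, with $\widehat T$ from \eqref{eq:critic}
\STATE Update the actors: compute $\rho_i^+$ by \eqref{eq:actor} for each agent $i$
\STATE Set $W=W^+$ and $\rho=\prod_i\rho_i^+$
\ENDFOR
\STATE Form the unregularized MDP whose actions at $s$ are all the joint actions queried at $s$
\STATE Return a deterministic $1/J$-optimal policy $\hat\pi$ of this MDP, found by value iteration
\end{algorithmic}
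\end{algorithm}

\end{document}
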